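\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}^*}
\newcommand{\tp}{\tilde{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Limits of Loss Minimization\\ through Calibrated Multiaccuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
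Gopalan, Hu, Kim, Reingold and Wieder showed that a calibrated predictor that is multiaccurate for $n$ features competes with all linear models under every Generalized Linear Model (GLM) loss. They handle other losses by adding multiaccuracy tests. We determine how far this approach can go.

We ask for the least dimension of a space of tests for which calibrated multiaccuracy guarantees regret $\eps$ against linear models on $\cube$. For every continuous loss, if this dimension is polynomial, then low-degree monomials attain it up to a constant factor. A univariate minimax formula gives the degree. Losses of polynomial growth on the real line obey a dichotomy: either the loss dominates a low-degree loss with the same Bayes risk, and polynomially many tests give zero regret, or $2^{\Omega(n)}$ tests are needed to beat a fixed constant.

For the hinge loss, $n+1$ tests give regret $1/2$ and any smaller constant needs $2^{\Omega(n)}$ tests, whereas multicalibration for the $n$ features gives regret zero. For the squared hinge loss, $n+1$ tests give regret zero. For the exponential loss, the answer is $n^{\Theta(\log(1/\eps))}$. We also prove barriers, at inverse polynomial regret, for test classes of any size that have efficient weak learners.
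\end{abstract}

\section{Introduction}

A predictor is often trained before anyone knows which loss will be used to judge it. Omniprediction \cite{omni} asks for one predictor $\tp$ of a binary label that serves many losses. Let $k_\ell(v)$ be the best action under the loss $\ell$ when the label equals $1$ with probability $v$. For each loss of interest, the requirement is
\begin{equation}\label{eq:omni}
\E[\ell(\ys,k_\ell(\tp(\x)))]\le\inf_{h\in\mH}\E[\ell(\ys,h(\x))]+\eps ,
\end{equation}
where $\mH$ is a benchmark class, such as the linear models over given features.

The first route to this guarantee was multicalibration \cite{hkrr}, which asks that $\ys-\tp(\x)$ be uncorrelated with each feature on every level set of $\tp$. It yields \eqref{eq:omni} for linear models and all convex Lipschitz losses \cite{omni}. Gopalan, Hu, Kim, Reingold and Wieder \cite{lossoi} found a second route, based on outcome indistinguishability \cite{oi}. It uses calibration tests, which see only the prediction, and multiaccuracy tests, which see only the point. They showed that this combination, \emph{calibrated multiaccuracy}, implies a strengthening of \eqref{eq:omni} called Loss OI. Much later work builds on their decomposition \cite{ggks,gorss,hty,okk,cgkr}.

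The cost of the second route lies in the multiaccuracy tests. The tests prescribed in \cite{lossoi} are $\partial\ell\circ h$ for $h\in\mH$, where $\partial\ell(t)=\ell(1,t)-\ell(0,t)$. For GLM losses, $\partial\ell$ is linear, so the features themselves suffice. For \emph{low-degree losses}, $\partial\ell$ is a polynomial, so products of a few features suffice. For other losses, the prescribed tests can be much richer than the features.

These tests are essentially necessary for Loss OI \cite{cgkrst}. But omniprediction asks for less, so a smaller or better chosen class might do. Are GLM losses the only ones for which the features suffice? Could calibration and polynomially many tests guarantee the performance of a support vector machine?

\subsection{Our Contributions}

The answer to both questions is no. More generally, we determine the number of tests needed, one loss at a time. Let $N_\ell(n,\eps)$ be the least dimension of a space $\mF$ of functions on $\cube$ such that, under every distribution, all perfectly calibrated and perfectly $\mF$-multiaccurate predictors satisfy \eqref{eq:omni} for linear models. The space may be tailored to $\ell$, and its functions need not be efficiently computable.

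\paragraph{A classification of losses.}
We associate with each loss a sequence $R_0(\ell)\ge R_1(\ell)\ge\cdots$, given by a univariate approximation problem, and prove the following.
\begin{itemize}
\item \textbf{Monomials are optimal tests.} If $r$ is the least integer with $R_r(\ell)\le\eps$, then $N_\ell(n,\eps)=\Theta(n^r)$.
\item \textbf{Polynomial or exponential.} For a loss of polynomial growth on $\R$, the sequence is eventually constant. Regret below that constant needs $2^{\Omega(n)}$ tests.
\item \textbf{A converse to the GLM theorem.} We have $R_r(\ell)=0$ exactly when $\ell$ dominates a degree-$r$ loss with the same Bayes risk. The case $r=1$ identifies all losses for which the features suffice.
\end{itemize}

\paragraph{Specific losses.}
The table lists some consequences. Here $\eps$ is fixed and $n$ tends to infinity. All of these losses are convex, so perfect multicalibration for the features has zero regret for each of them, by the argument of \cite{omni}.

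\begin{center}
\begin{tabular}{lll}
\hline
Loss & Actions & $N_\ell(n,\eps)$\\
\hline
GLM losses \cite{lossoi} & $\R$ & at most $n+1$, even for $\eps=0$\\
squared hinge & $\R$ & at most $n+1$, even for $\eps=0$\\
$|y-t|^p$, $p$ an even integer & $\R$ & $\Theta(n^{p-1})$ for small $\eps$\\
exponential & $\R$ & $n^{\Theta(\log(1/\eps))}$ for small $\eps>0$\\
worst convex $1$-Lipschitz loss & $[-1,1]$ & $n^{\Theta(1/\eps)}$ for small $\eps>0$\\
$|y-t|^p$, any other $p\ge1$ & $\R$ & $2^{\Theta(n)}$ for small $\eps$\\
hinge & $\R$ & $2^{\Theta(n)}$ for $\eps<\frac12$, at most $n+1$ for $\eps=\frac12$\\
\hline
\end{tabular}
\end{center}

\paragraph{Weakly learnable tests.}
A large class of tests is still useful if it has an efficient weak learner. We show that such classes also fall short, even when the marginal is known to be uniform. No class with a subexponential statistical query weak learner guarantees hinge regret $o(n^{-1/2})$. If learning parity with noise is hard, no class with a polynomial-time weak learner guarantees regret $o(n^{-3/2})$ for all convex Lipschitz losses.

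\paragraph{Perspective.}
Our lower bounds concern what calibration and multiaccuracy guarantee. They do not say that minimizing these losses is hard. They show that tests which see the point and the prediction together cannot in general be replaced by a moderate number of tests that see them separately.

\paragraph{Structure of this manuscript:}
Section~\ref{sec:overview} states the main theorems and discusses earlier work. Section~\ref{sec:prelim} gives definitions. Section~\ref{sec:regret} studies $R_r(\ell)$, and Section~\ref{sec:lower} proves the lower bounds on dimension. Section~\ref{sec:examples} derives the table, with one proof deferred to Appendix~\ref{app:exp}. Section~\ref{sec:learn} treats weakly learnable classes.

\section{Technical Overview}\label{sec:overview}

\subsection{The regret of calibrated multiaccuracy}

Let $R_r(\ell)$ be the worst regret against a hypothesis $h$ of a calibrated predictor that is multiaccurate for $h,h^2,\dots,h^r$. When $h$ is linear, these powers lie in the span of the $O(n^r)$ monomials of degree at most $r$. Our first theorem says that no other choice of tests is asymptotically better.

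\begin{result}\label{res:poly}
Fix a loss $\ell$ and $\eps\ge0$. If $r$ is the least integer with $R_r(\ell)\le\eps$, then $N_\ell(n,\eps)=\Theta(n^r)$. If there is no such integer, then $N_\ell(n,\eps)=n^{\omega(1)}$.
\end{result}

Duality expresses $R_r(\ell)$ as the error of approximating $-\partial\ell$ by a polynomial. Loss OI calls for uniform approximation. For omniprediction, the approximation may err more at actions that are far from optimal. We determine exactly when this slack makes the error vanish.

\begin{result}\label{res:zero}
Let $H$ be the Bayes risk of $\ell$, and let $g(s)=\sup_{v\in[0,1]}(vs+H(v))$. Then $R_r(\ell)=0$ if and only if some polynomial $\phi$ of degree at most $r$ satisfies
\begin{equation}\label{eq:dom}
\ell(y,t)\ge g(\phi(t))-y\,\phi(t)\qquad\text{for all }y,t.
\end{equation}
\end{result}

The right side is a low-degree loss with Bayes risk $H$. For $r=1$, it has the GLM form $g(s)-ys$ with $g$ convex, after an affine change of the action.

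\subsection{Lower bounds for arbitrary tests}

We begin with a one-dimensional example that has large regret and passes the tests $h,\dots,h^r$. We realize $h$ as a sum of randomly chosen literals. The residual then has no Fourier weight on degrees up to $r$, and its remaining weight is spread too thinly for a small test space to capture. A few extra points of tiny mass make multiaccuracy exact.

An exponential bound needs examples that pass the tests $h^j$ for all $j$ up to $\Omega(n)$ while keeping constant regret. Suppose the first $d$ tests are passed. We cancel the higher moments by adding points at distance $L$ and beyond, with total mass $O(L^{-(d+1)})$, however many moments there are. If the loss grows more slowly than $|t|^{d+1}$, these points cost almost nothing.

\begin{result}\label{res:exp}
Let $\ell$ have action set $\R$, and suppose $\ell(y,t)=o(|t|^{d+1})$ as $|t|\to\infty$, for an integer $d\ge0$. Then $R_r(\ell)=R_d(\ell)$ for all $r\ge d$, and $N_\ell(n,\eps)=2^{\Theta(n)}$ for every $0\le\eps<R_d(\ell)$.
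\end{result}

The lower bound uses linear models of $\ell_1$ norm $O(n)$. For a Lipschitz loss on $\R$ we may take $d=1$. Thus no $2^{o(n)}$ additional tests improve the guarantee given by the features alone by any constant.

\subsection{Related Work and Discussion}

The upper bounds for GLM and low-degree losses are due to \cite{lossoi}, and the easy direction of Theorem~\ref{res:zero} is a small extension of their argument. Uniform approximation by low-dimensional spaces is used to build omnipredictors in \cite{gorss}. The closest converse is due to Casacuberta et al.\ \cite{cgkrst}. They show that Loss OI implies a form of calibrated multiaccuracy, while omniprediction does not. We ask instead which tests are sufficient for omniprediction. Other lower bounds for calibrated multiaccuracy with binary labels concern sample complexity \cite{gt,lnr}. Multiaccuracy without calibration can fail to give even weak learning \cite{cgkr}.

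Our techniques draw on the polynomial method. Lemma~\ref{lem:pattern} is Sherstov's pattern matrix calculation \cite{sherstov}. Building dual witnesses from well chosen interpolation nodes, as in Lemma~\ref{lem:amp}, follows \cite{spalek,bt}. Related results show limits of linear methods \cite{ks} and the optimality of polynomial regression \cite{dftww} in agnostic learning. Dagan and Feldman \cite{df} prove exponential lower bounds for convex loss minimization with non-adaptive statistical queries, a model with no counterpart to calibration. Theorem~\ref{thm:lpn} adapts the reduction from noisy parity in \cite{kkms}.

Lower bounds on the approximate rank of $\partial\ell\circ\mH$ apply to Loss OI, but they do not settle our question. For the exponential loss, Loss OI needs all $2^n$ dimensions, while omniprediction needs only $n^{O(\log(1/\eps))}$.

Theorems~\ref{res:poly} and~\ref{res:exp} concern tests chosen before the distribution, as in \cite{lossoi}. Our results for a known marginal give inverse polynomial regret. We do not know whether constant regret can be forced in that setting.

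\section{Preliminaries}\label{sec:prelim}

\paragraph{Losses:}
The action set is a closed interval $I\subseteq\R$ with nonempty interior. A \emph{loss} is a continuous function $\ell:\{0,1\}\times I\to[0,\infty)$. For $v\in[0,1]$, put
\[
\ell(v,t)=\ell(0,t)+v\,\partial\ell(t),\qquad H(v)=\inf_{t\in I}\ell(v,t),\qquad \Delta(v,t)=\ell(v,t)-H(v).
\]
The \emph{Bayes risk} $H$ is concave and bounded. An action $t$ is \emph{optimal for $v$} if $\Delta(v,t)=0$. We assume that every $v\in(0,1)$ has an optimal action $k_\ell(v)$. Write $\Lambda(t)=1+\max_y\ell(y,t)$. Constants in asymptotic statements about $n$ may depend on $\ell$ and $\eps$.

\paragraph{Instances:}
Throughout, \emph{calibrated} means perfectly calibrated: $\E[\ys\mid\tp(\x)]=\tp(\x)$. An \emph{instance} consists of a distribution of $(\x,\ys)$ on a finite domain, a calibrated predictor $\tp$, and a hypothesis $h$ with values in $I$. Its \emph{regret} is
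\[
\Reg=\E[H(\tp(\x))-\ell(\ys,h(\x))].
\]
By calibration, $\E[H(\tp(\x))]$ is the infimum of the expected loss over all post-processings of $\tp$. It is attained by $k_\ell$ when the optimal actions exist. An instance is \emph{scalar} if its domain is a subset of $I$ and $h$ is the identity.

\paragraph{Multiaccuracy:}
Let $p^*(x)=\E[\ys\mid\x=x]$. The \emph{residual} is the signed measure $\nu(x)=\Pr[\x=x]\,(p^*(x)-\tp(x))$. Thus
\[
\ip{\nu}{f}:=\sum_x\nu(x)f(x)=\E[f(\x)(\ys-\tp(\x))].
\]
Every instance has $\|\nu\|_1\le1$ and $\ip{\nu}{1}=0$. The predictor is \emph{$(\mF,\alpha)$-multiaccurate} if $|\ip{\nu}{f}|\le\alpha$ for all $f\in\mF$.

\begin{definition}
An instance has \emph{order $r$} if $\ip{\nu}{h^j}=0$ for $0\le j\le r$. Let $R_r(\ell)$ be the supremum of the regret over instances of order $r$.
\end{definition}

Constant predictors and hypotheses show that $R_r(\ell)\ge0$.

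\paragraph{Linear models:}
Let $\mC=\{\pm1,\pm x_1,\dots,\pm x_n\}$, and let $\mH_n$ be the set of affine functions $\cube\to I$. For $I=\R$ this is the span of $\mC$. For $I=[-B,B]$ it is the class $\Lin(\mC,B)$ of \cite{lossoi}, whose coefficient vectors have $\ell_1$ norm at most $B$.

\begin{definition}
A linear space $\mF$ of functions on $\cube$ that contains the constants is \emph{$\eps$-sufficient} if, under every distribution, every calibrated $(\mF,0)$-multiaccurate predictor has regret at most $\eps$ against every $h\in\mH_n$. Let $N_\ell(n,\eps)$ be the least dimension of such a space.
\end{definition}

Since the predictors here satisfy both conditions exactly, our lower bounds also hold for every approximate version of calibration or multiaccuracy.

\paragraph{Classical tools:}
We use the Kiefer--Wolfowitz theorem \cite{kw} in the following form; see \cite[Theorem 21.1]{ls}.

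\begin{theorem}\label{thm:kw}
Let $\mF$ be an $N$-dimensional space of real functions on a finite set. There are a probability measure $\pi$, supported on at most $N(N+1)/2$ points, and a basis $f_1,\dots,f_N$ of $\mF$, orthonormal in $L^2(\pi)$, such that $\sum_if_i(x)^2\le N$ for every $x$.
\end{theorem}

We also use the theorems of Jackson and Bernstein \cite{dl}. On $[-1,1]$, polynomials of degree $r\ge1$ approximate every $1$-Lipschitz function with uniform error $O(1/r)$, and the least possible error for $|t|$ is $\Omega(1/r)$.

\section{The Regret of Calibrated Multiaccuracy}\label{sec:regret}

\subsection{A minimax formula}

For a polynomial $\phi$, put $\xi=\phi+\partial\ell$ and
\begin{equation}\label{eq:G}
G(\phi)=\sup_{v\in[0,1],\ t_0,t_1\in I}\Big[v(1-v)\big(\xi(t_0)-\xi(t_1)\big)-(1-v)\Delta(v,t_0)-v\Delta(v,t_1)\Big].
\end{equation}

\begin{theorem}\label{thm:dual}
We have $R_r(\ell)=\min_{\deg\phi\le r}G(\phi)$, and the minimum is attained.
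\end{theorem}

\begin{proof}
The \emph{elementary instance} $(v,t_0,t_1)$ has two points, both with prediction $v$. One has mass $1-v$, label $0$ and $h=t_0$. The other has mass $v$, label $1$ and $h=t_1$. For this instance,
\[
\Reg=H(v)-(1-v)\ell(0,t_0)-v\ell(1,t_1),\qquad \ip{\nu}{\phi\circ h}=v(1-v)(\phi(t_1)-\phi(t_0)).
\]
Substituting $\ell(y,t)=\ell(v,t)+(y-v)\partial\ell(t)$ shows that $\Reg-\ip{\nu}{\phi\circ h}$ is the bracket in \eqref{eq:G}.

In any instance, the law of $(\tp,h,\ys)$ is a mixture of elementary ones. Indeed, condition on $\tp=v$ and draw each $t_y$ from the conditional law of $h$ given $\ys=y$, arbitrarily if that event is null. So every instance satisfies
\begin{equation}\label{eq:weak}
\Reg\le G(\phi)+\ip{\nu}{\phi\circ h}.
\end{equation}
Hence $R_r(\ell)\le G(\phi)$ whenever $\deg\phi\le r$.

For $u\in\R^r$, let $V(u)$ be the supremum of the regret over instances with $\ip{\nu}{h^j}=u_j$ for $1\le j\le r$. A mixture of instances on disjoint domains is an instance, so $V$ is concave. It is also bounded above. The vectors $u$ of elementary instances form a symmetric set, since we can swap $t_0$ and $t_1$. They span $\R^r$, since a nonconstant polynomial is not constant on $I$. So $0$ is interior to the domain of $V$, and $V$ has a supergradient $\lambda$ at $0$. For $\phi(t)=\sum_j\lambda_jt^j$, every instance has $\Reg-\ip{\nu}{\phi\circ h}\le V(0)=R_r(\ell)$. Therefore $G(\phi)\le R_r(\ell)$.
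\end{proof}

\subsection{Losses with zero regret}

Recall that $g(s)=\sup_v(vs+H(v))$.

\begin{lemma}\label{lem:dom}
Let $\phi$ be a polynomial of degree at most $r$.
\begin{enumerate}
\item If \eqref{eq:dom} holds up to an additive error $\delta$, then $R_r(\ell)\le\delta$.
\item For every action $t$, the number $s=-\partial\ell(t)$ satisfies $\ell(y,t)\ge g(s)-ys$ for both $y$.
\item If \eqref{eq:dom} holds and $t$ is optimal for some $v\in(0,1)$, then $\phi(t)=-\partial\ell(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Part (1), every instance of order $r$ has
\[
\E[\ell(\ys,h)]+\delta\ge\E[g(\phi(h))-\ys\phi(h)]=\E[g(\phi(h))-\tp\,\phi(h)]\ge\E[H(\tp)].
\]
For Part (2), we have $\ell(0,t)-vs=\ell(v,t)\ge H(v)$ for all $v$, and $\ell(1,t)=\ell(0,t)-s$. For Part (3), averaging \eqref{eq:dom} gives $H(v)=\ell(v,t)\ge g(\phi(t))-v\phi(t)\ge H(v)$. So \eqref{eq:dom} is tight at $t$ for both labels, and we subtract the two equalities.
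\end{proof}

\begin{proof}[Proof of Theorem~\ref{res:zero}]
One direction is Lemma~\ref{lem:dom}(1). For the other, Theorem~\ref{thm:dual} gives $\phi$ with $G(\phi)=0$. Write $k_v=k_\ell(v)$ for $v\in(0,1)$. Taking $(t_0,t_1)=(t,k_v)$ and $(k_v,t)$ in \eqref{eq:G} gives
\begin{equation}\label{eq:two}
v\,(\xi(t)-\xi(k_v))\le\Delta(v,t),\qquad (1-v)(\xi(k_v)-\xi(t))\le\Delta(v,t).
\end{equation}
For $v<v'$, applying the first inequality at both $v$ and $v'$ yields
\[
v\,|\xi(k_v)-\xi(k_{v'})|\le\Delta(v,k_{v'})+\Delta(v',k_v)=(v'-v)\big(\partial\ell(k_v)-\partial\ell(k_{v'})\big).
\]
Divide $[v,v']$ into $q$ equal pieces and sum this bound over the pieces. The right sides telescope, so the same bound holds with an extra factor $1/q$. Letting $q\to\infty$ shows that $\xi(k_v)$ does not depend on $v$. Shift $\phi$ by a constant so that $\xi(k_v)=0$. Then \eqref{eq:two} becomes
\[
v\phi(t)+H(v)\le\ell(0,t),\qquad v\phi(t)+H(v)-\phi(t)\le\ell(1,t).
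\]
Take the supremum over $v\in(0,1)$. By concavity it equals the supremum over $[0,1]$, which gives \eqref{eq:dom}.
\end{proof}

\section{Lower Bounds for Arbitrary Tests}\label{sec:lower}

\subsection{Repairing a residual}

We will repeatedly adjust a residual while preserving calibration.

\begin{lemma}[Repair]\label{lem:repair}
Consider an instance with regret at least $A\ge0$. Extend $h$ to finitely many new points, and let $\rho$ be a signed measure on them with $\ip{\rho}{1}=0$. Put $\cost(\rho)=\sum_x|\rho(x)|\Lambda(h(x))$. There is an instance on the enlarged domain whose residual is a positive multiple of $\nu+\rho$ and whose regret is at least $A-2(1+A)\cost(\rho)$. Each new point $x$ has probability at most $2|\rho(x)|$.
\end{lemma}

\begin{proof}
Give each new point mass $2|\rho(x)|$ and prediction $1/2$. Its label is $1$ if $\rho(x)>0$ and $0$ otherwise. This adds $\rho$ to the residual, and calibration is preserved because $\ip{\rho}{1}=0$. Before normalization, the regret is at least $A-2\cost(\rho)$. The total mass lies between $1$ and $1+2\cost(\rho)$, and dividing by it gives the claim.
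\end{proof}

\begin{lemma}\label{lem:rational}
If $0\le A<R_r(\ell)$, there is a scalar instance of order $r$ on rational points with regret greater than $A$.
\end{lemma}

\begin{proof}
Take an instance of order $r$ with regret greater than $A$, and reserve $r+1$ distinct rationals in $I$. Move the values of $h$ by at most $\delta$ to distinct unreserved rationals in $I$, and identify each point with its value. Now $\ip{\nu}{h^j}=O(\delta)$ for $j\le r$, and $\ip{\nu}{1}=0$. Inverting a fixed Vandermonde matrix gives a signed measure of norm $O(\delta)$ on the reserved points that cancels the moments $0,\dots,r$. Apply Lemma~\ref{lem:repair}. By continuity of $\ell$, the regret exceeds $A$ for small $\delta$.
\end{proof}

\subsection{Hiding an instance in the cube}

Consider a scalar instance supported in a grid $\Gamma=\{t_0+\gamma s:s=0,\dots,m\}\subseteq I$. Let $Y$ be a subcube of $\cube$ whose free coordinates include $m$ disjoint blocks of size $b$. A \emph{secret} $\omega$ selects a literal $z_i=\pm x_j$ from each block $i$, uniformly and independently. Define
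\[
h_\omega(x)=t_0+\gamma\sum_{i=1}^m\frac{1+z_i}{2}.
\]
This function takes values in $\Gamma$, so it belongs to $\mH_n$. The \emph{lifted instance} draws $(t,\ys)$ from the scalar instance, draws $\x$ uniformly from $\{x\in Y:h_\omega(x)=t\}$, and predicts $\tp(h_\omega(\x))$. It is calibrated and has the same regret. Let $\nu_\omega$ be its residual.

\begin{lemma}\label{lem:pattern}
If the scalar instance has order $r$, then every $f:Y\to\R$ satisfies
\[
\E_\omega\big[\ip{\nu_\omega}{f}^2\big]\le b^{-(r+1)}\E_{x\in Y}[f(x)^2].
\]
\end{lemma}

\begin{proof}
For $z\in\{\pm1\}^m$, let $t(z)$ be the corresponding grid point, and let $\beta$ be the law of $t(z)$ for uniform $z$. Put $\theta(z)=\nu(t(z))/\beta(t(z))$, so that $\ip{\nu_\omega}{f}=\E_{x\in Y}[\theta(z)f(x)]$. With $\chi_S(z)=\prod_{i\in S}z_i$, the Fourier coefficients of $\theta$ are
\[
\hat\theta(S)=\sum_t\nu(t)\E[\chi_S(z)\mid t(z)=t].
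\]
Hence $|\hat\theta(S)|\le1$. By symmetrization \cite{mp}, the conditional expectation is a polynomial in $t$ of degree at most $|S|$. So $\hat\theta(S)=0$ for $|S|\le r$.

Let $T_S$ be the set of coordinates selected from the blocks in $S$. Averaging $\ip{\nu_\omega}{f}^2$ over the signs of the literals gives $\sum_S\hat\theta(S)^2\hat f(T_S)^2$. A fixed set $T$ occurs as some $T_S$ with probability at most $b^{-|T|}$. Parseval's identity completes the proof.
\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Suppose a scalar instance of order $r$ on $\Gamma$ has regret at least $A\ge0$, and $b=\lfloor n/(2m)\rfloor\ge1$. Let $\mF\ni1$ have dimension $N<2^{n/4}$. Then there is an instance on $\cube$ with $h\in\mH_n$ whose predictor is $(\mF,0)$-multiaccurate and whose regret is at least
\[
A-2(1+A)\sqrt{Nb^{-(r+1)}}\,\max_{t\in\Gamma}\Lambda(t).
\]
\end{lemma}

\begin{proof}
Take $\pi$ and $f_1,\dots,f_N$ from Theorem~\ref{thm:kw}. The blocks use at most $n/2$ coordinates, and $\pi$ has fewer than $2^{n/2}$ support points. So we can fix the other coordinates to get a subcube $Y$ disjoint from the support of $\pi$. By Lemma~\ref{lem:pattern}, some secret satisfies $\sum_i\ip{\nu_\omega}{f_i}^2\le Nb^{-(r+1)}$. Define
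\[
\rho(x)=-\pi(x)\sum_i\ip{\nu_\omega}{f_i}f_i(x).
\]
Orthonormality gives $\ip{\nu_\omega+\rho}{f}=0$ for all $f\in\mF$. In particular $\ip{\rho}{1}=0$. By Cauchy--Schwarz, $\|\rho\|_1^2\le\sum_i\ip{\nu_\omega}{f_i}^2$. Now apply Lemma~\ref{lem:repair} with the hypothesis $h_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{res:poly}]
If $R_r(\ell)\le\eps$, the polynomials of degree at most $r$ form an $\eps$-sufficient space of dimension $\sum_{j\le r}\binom nj$.

Suppose $r\ge1$ and $R_{r-1}(\ell)>\eps$. Lemma~\ref{lem:rational} gives a scalar instance of order $r-1$ with regret greater than $\eps$. Its points are rational, so they lie in a grid $\Gamma\subseteq I$ independent of $n$. Then $b=\Theta(n)$ in Lemma~\ref{lem:lift}. For a small constant $c>0$ and large $n$, that lemma shows that no space of dimension at most $cn^r$ is $\eps$-sufficient. Both claims follow.
\end{proof}

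\subsection{Raising the order of an instance}

\begin{lemma}[Amplification]\label{lem:amp}
Let $\ell$ and $d$ be as in Theorem~\ref{res:exp}, and let $0\le A<R_d(\ell)$. There are constants $\gamma>0$, $C\ge2$ and $L\in\mathbb N$ with the following property. For every large integer $a$, there is a scalar instance of order $2a$ with regret greater than $A$, supported in $\{\gamma s:s\in\mathbb Z,\ |s|\le2aL\}$. In it, the point $\gamma s$ has probability at most $Ce^{-s^2/(4aL^2)}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rational} gives a scalar instance of order $d$ with regret greater than $A$. It is supported in $\{\gamma s:s\in\mathbb Z,\ |s|\le s_0\}$ for some $\gamma>0$ and $s_0\ge1$. Let $\nu$ be its residual.

\emph{Interpolation nodes.} Let $K=d+2$ and $a>K$, and set
\[
W=\{\pm1,\pm3,\dots,\pm(2a-1)\}\cup\{\pm2,\pm4,\dots,\pm2K\},\qquad P(u)=\prod_{w\in W}\Big(1-\frac uw\Big).
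\]
Pairing $w$ with $-w$ gives $|P(u)|\le e^{\pi^2/24}<2$ for complex $|u|\le1/2$. We claim that there is $c>0$, depending only on $d$, such that
\begin{equation}\label{eq:deriv}
|P'(w)|\ge c\,|w|^{2K}e^{w^2/(4a)}\qquad\text{for all }w\in W.
\end{equation}

Write $P=P_oP_e$, separating odd and even nodes. Then $P_o$ is a partial product of $\cos(\pi u/2)=\prod_{i\ge1}(1-u^2/(2i-1)^2)$. The omitted factors lie in $(0,1]$ for real $|u|\le2a$. So $|P_o'(1)|\ge\pi/2$, and $|P_o(w)|\ge1$ at the even nodes. Since $P_e$ is a fixed polynomial with simple roots, \eqref{eq:deriv} holds at the $2K$ even nodes.

The odd nodes are equally spaced, so for $w=2j-1>0$,
\[
\frac{|P_o'(w)|}{|P_o'(1)|}=\frac{(a-j)!\,(a+j-1)!}{(a-1)!\,a!}=\prod_{i=1}^{j-1}\frac{a+i}{a-i}\ge e^{j(j-1)/a}=e^{(w^2-1)/(4a)}.
\]
Also $|P_e(w)|/|w|^{2K}$ is bounded away from zero on the odd integers. As $P$ is even, this proves \eqref{eq:deriv}.

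\emph{Cancelling the moments.} Let $Q_w(u)=P(u)/((u-w)P'(w))$ be the Lagrange polynomials for $W$. For an integer $L\ge4s_0$, define a signed measure on the new points $\gamma Lw$ by
\[
\rho(\gamma Lw)=-\sum_s\nu(\gamma s)\,Q_w(s/L).
\]
Every polynomial $q$ of degree at most $2a$ equals $\sum_wq(w)Q_w$. So $\nu+\rho$ annihilates all polynomials of degree at most $2a$. In particular $\ip{\rho}{1}=0$.

\emph{Bounding the cost.} On the disc $|u|\le1/2$ we have $|Q_w(u)|\le4/|P'(w)|$. By Cauchy's estimate, the coefficient of $u^i$ in $Q_w$ has absolute value at most $4\cdot2^i/|P'(w)|$. The terms with $i\le d$ are annihilated by $\nu$. Therefore
\[
|\rho(\gamma Lw)|\le\frac{4}{|P'(w)|}\sum_{i>d}\Big(\frac{2s_0}{L}\Big)^i\le\frac{C_1\,e^{-w^2/(4a)}}{L^{d+1}|w|^{d+3}},
\]
where $C_1$ depends only on $d$ and $s_0$. It follows that
\[
\cost(\rho)\le C_1\gamma^{d+1}\Big(\sum_{w\in\mathbb Z\setminus\{0\}}w^{-2}\Big)\sup_{|t|\ge\gamma L}\frac{\Lambda(t)}{|t|^{d+1}}.
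\]
This tends to zero as $L\to\infty$, uniformly in $a$. Fix $L$ large enough that Lemma~\ref{lem:repair} keeps the regret above $A$. The probability bound holds with $C=\max(2,2C_1)$, because the old points have $|s|\le L/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{res:exp}]
The sequence $R_r(\ell)$ is nonnegative and nonincreasing, so Lemma~\ref{lem:amp} gives $R_r(\ell)=R_d(\ell)$ for $r\ge d$.

Choose $\eps<A<R_d(\ell)$ and apply that lemma with $a=\lfloor n/(16L)\rfloor$. The grid has $m=4aL$, so $b\ge2$ in Lemma~\ref{lem:lift}. Also $\Lambda=O(n^{d+1})$ on the grid. For every space of dimension at most $2^a$, the lemma gives a calibrated, perfectly multiaccurate predictor with regret at least $A-O(n^{d+1}2^{-a/2})$. This exceeds $\eps$ for large $n$. Finally, the space of all functions has dimension $2^n$ and forces $\tp=p^*$ on the support, so it is $0$-sufficient.
\end{proof}

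\section{Specific Losses}\label{sec:examples}

We now bound $R_r(\ell)$ for the losses in the table. The entries then follow from Theorems~\ref{res:poly} and~\ref{res:exp}. Write $\bar y=2y-1$ and $s_+=\max(s,0)$.

\subsection{Classification losses}

\begin{proposition}
The hinge loss $(1-\bar yt)_+$ has $R_1=1/2$. The squared hinge loss $(1-\bar yt)_+^2$ has $R_1=0$.
\end{proposition}

\begin{proof}
For the hinge loss, $H(v)=2\min(v,1-v)$. Since $s_+\ge\theta s$ for $\theta\in[0,1]$,
\begin{equation}\label{eq:hinge}
\ell(y,t)\ge|y-v|\,(1-\bar yt)=|y-v|-(y-v)t .
\end{equation}
So an instance of order $1$ has $\E[\ell(\ys,h)]\ge\E[2\tp(1-\tp)]\ge\E[H(\tp)]/2$. Its regret is at most $\E[H(\tp)]/2\le1/2$.

For the lower bound, let $\phi$ have slope $\lambda$ and use \eqref{eq:weak}. The elementary instance $(1/2,-1,1)$ gives $G(\phi)\ge1-\lambda/2$. If $\lambda>1$, choose $v\in(1/\lambda,1)$. For large $t_0$, the instance $(v,t_0,1)$ gives $G(\phi)\ge(1-v)(v\lambda-1)t_0-O(1)$, so $G(\phi)=\infty$. Hence $R_1\ge1/2$ by Theorem~\ref{thm:dual}.

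For the squared hinge loss, $H(v)=4v(1-v)$. Take $\phi(t)=4t$. Then $g(4t)$ equals $0$ for $t\le-1$, $(1+t)^2$ for $|t|\le1$, and $4t$ for $t\ge1$. This is at most $(1+t)_+^2$, which proves \eqref{eq:dom} for $y=0$. The case $y=1$ is symmetric. (The dominated loss is the modified Huber loss of \cite{zhang}.)
\end{proof}

The proof shows that calibrated multiaccuracy for $\mC$ approximates the optimal hinge loss within a factor of $2$. Since $H\le1$, Theorem~\ref{res:exp} shows that any smaller constant factor needs $2^{\Omega(n)}$ tests.

Tests that also see the prediction behave very differently. Inequality \eqref{eq:hinge} remains true when its right side is divided by $\max(v,1-v)$. So calibration and the $n$ tests $x_i/\max(\tp(x),1-\tp(x))$ already give zero hinge regret.

\begin{proposition}\label{prop:exp}
The exponential loss $e^{-\bar yt}$ has $R_r=2^{-\Theta(r)}$ as $r\to\infty$.
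\end{proposition}

The proof is in Appendix~\ref{app:exp}. The resulting omniprediction guarantee holds against linear models of arbitrary norm. In contrast, Loss OI with any finite error forces $\nu=0$ here. If $\nu(x_0)\ne0$, then $\ip{\nu}{\partial\ell\circ h}$ is unbounded along $h(x)=\lambda(n+x_0\cdot x)$ as $\lambda\to\infty$.

\subsection{The $\ell_p$ losses}

The guarantee in \cite{lossoi} for odd $p$ restricts the actions to $[0,1]$. Some restriction is necessary, even for omniprediction.

\begin{proposition}
Let $\ell(y,t)=|y-t|^p$ on $\R$, with $p\ge1$. Then $R_r(\ell)=0$ if and only if $p$ is an even integer and $r\ge p-1$.
\end{proposition}

\begin{proof}
For even $p$, the function $-\partial\ell$ is a polynomial of degree $p-1$. Parts (1) and (2) of Lemma~\ref{lem:dom} give $R_{p-1}=0$.

Conversely, suppose $R_r=0$, and take $\phi$ from Theorem~\ref{res:zero}. Every $t\in(0,1)$ is optimal for some $v\in(0,1)$. So $\phi(t)=t^p-(1-t)^p$ on $(0,1)$, by Lemma~\ref{lem:dom}(3). If $p$ is not an integer, the derivative of order $\lceil p\rceil$ is unbounded near $0$, which is impossible. If $p$ is odd, then $\phi(2)=2^p+1>\ell(0,2)$. This contradicts \eqref{eq:dom}, because $g(s)\ge s$. So $p$ is even and $r\ge\deg\phi=p-1$.
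\end{proof}

\subsection{Lipschitz losses with bounded actions}

The tests used in \cite{lossoi} for convex Lipschitz losses make no use of convexity. We show that convexity cannot help much. On $I=[-1,1]$, define the convex $1$-Lipschitz loss
\[
\ell^\circ(0,t)=1+\max(t/2,t),\qquad\ell^\circ(1,t)=1-t.
\]
Here $\partial\ell^\circ(t)=-(7t+|t|)/4$. Every $t\le0$ is optimal for $v=1/3$, and every $t\ge0$ is optimal for $v=1/2$.

\begin{proposition}
For $r\ge1$, every $1$-Lipschitz loss on $[-1,1]$ has $R_r=O(1/r)$, and $R_r(\ell^\circ)=\Omega(1/r)$.
\end{proposition}

\begin{proof}
By \eqref{eq:G}, $G(\phi)\le\|\xi\|_\infty/2$, so Jackson's theorem gives the upper bound. For $\ell^\circ$, use \eqref{eq:G} with $v=1/3$ and $t_0,t_1\le0$, and with $v=1/2$ and $t_0,t_1\ge0$. This gives $|\xi(t)-\xi(0)|\le\frac92G(\phi)$ on $[-1,1]$. So a polynomial of degree at most $r$ approximates $|t|$ within $18G(\phi)$, and Bernstein's theorem applies.
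\end{proof}

\section{Weakly Learnable Tests}\label{sec:learn}

In this section the marginal is uniform on $\cube$, and $\mF$ is any class of $[-1,1]$-valued functions closed under negation. An \emph{$(\alpha,\sigma)$-weak learner} for $\mF$ has access to examples $(\x,\zeta)$ with $\zeta\in\{\pm1\}$. If some $f\in\mF$ has $\E[f(\x)\zeta]\ge\alpha$, then with probability at least $2/3$ it returns a $[-1,1]$-valued hypothesis with correlation at least $\sigma$. The algorithms of \cite{lossoi} obtain multiaccuracy from such a learner.

\subsection{Statistical query learners}

A statistical query of tolerance $\tau$ returns the expectation of a $[-1,1]$-valued function of $(\x,\zeta)$, up to an adversarial error $\tau$. The following theorem applies in particular to the hinge loss.

\begin{theorem}
Let $\ell$ and $d$ be as in Theorem~\ref{res:exp}, with $R_d(\ell)>0$. Suppose every action is optimal for some $v\in[0,1]$. There is $c>0$ such that the following holds for large $n$ and every $\alpha>0$. If $\mF$ has an $(\alpha,2^{-cn})$-weak learner making at most $2^{cn}$ statistical queries of tolerance $2^{-cn}$, then some instance with uniform marginal and $h\in\mH_n$ has an $(\mF,\alpha)$-multiaccurate predictor and regret at least $c/\sqrt n$.
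\end{theorem}

\begin{proof}
Let $M=\lfloor n/4\rfloor$. Apply Lemma~\ref{lem:amp} with $A=R_d(\ell)/2$ and $a=\lfloor M/(8L^2)\rfloor$. Let $\mu(s)$ be the probability of $\gamma s$ in the resulting instance. It vanishes for $|s|>M/2$ and is at most $Ce^{-2s^2/M}$.

Use the grid $\{\gamma s:|s|\le M\}$, the cube $Y=\cube$, and $2M$ blocks of size $2$. For uniform $\x$ and $|s|\le M/2$, the probability that $h_\omega(\x)=\gamma s$ is
\[
\beta(s)=4^{-M}\binom{2M}{M}\prod_{i=1}^{|s|}\frac{M-i+1}{M+i}\ge\frac{e^{-2s^2/M}}{2\sqrt M}.
\]
Hence $\kappa\mu\le\beta$ for $\kappa=1/(2C\sqrt M)$.

\emph{A random instance.} Draw $\omega$. Independently make each point $x$ \emph{active} with probability $\kappa\mu(s)/\beta(s)$, where $h_\omega(x)=\gamma s$. At an active point, copy $\tp$ and $p^*$ from the scalar instance at $\gamma s$. At any other point, set $\tp(x)=p^*(x)=v$, where $h_\omega(x)$ is optimal for $v$. Inactive points contribute nothing to $\Reg$ or to the residual $\nu'$.

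Given $\omega$, each of the following is a sum of $2^n$ independent terms.
\begin{itemize}
\item For fixed $f$ with $|f|\le1$, the correlation $\ip{\nu'}{f}$ has mean $\kappa\ip{\nu_\omega}{f}$ and variance at most $2^{-n}$.
\item The total residual on each level set of $\tp$ has mean $0$ and variance at most $2^{-n}$. Only $O(n)$ prediction values can carry any residual.
\item The quantity $\Reg$ has mean at least $\kappa A$ and variance at most $n^{O(1)}2^{-n}$.
\end{itemize}
With probability $1-o(1)$, therefore, $\Reg\ge\kappa A/2$ and the absolute values of the level set totals sum to at most $2^{-n/3}$. In that event, move $p^*$ in one direction on each level set until its mean equals the prediction. This makes $\tp$ calibrated. It changes $\nu'$ by at most $2^{-n/3}$ in $\ell_1$ norm and leaves regret $\Omega(n^{-1/2})$.

\emph{The learner finds nothing.} Run the learner on labels with $\E[\zeta\mid\x]=p^*(\x)-\tp(\x)$. Write each query as $q_0(\x)+\zeta q_1(\x)$, with $|q_1|\le1$, and answer it with $\E[q_0(\x)]$. The queries and the output are then independent of the instance. By Lemma~\ref{lem:pattern}, before the final adjustment each fixed $f$ with $|f|\le1$ has
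\[
\E\big[\ip{\nu'}{f}^2\big]\le2^{-2a}+2^{-n}=2^{-\Omega(n)}.
\]
Take $c$ small, and apply Markov's inequality and a union bound. With probability $1-o(1)$, every $q_1$ and the output have correlation less than $2^{-cn}$ in absolute value with the adjusted residual.

So there is an instance with regret $\Omega(n^{-1/2})$ on which, with probability $1-o(1)$ over the learner's coins, all answers are valid and no hypothesis of correlation $2^{-cn}$ is returned. By the learner's guarantee, the predictor in this instance is $(\mF,\alpha)$-multiaccurate.
\end{proof}

\subsection{General learners}

The decisional problem of learning parity with noise (LPN) is to distinguish uniformly random labels from the labels $\chi_S(\x)$ flipped with probability $1/3$, where $S$ is uniformly random.

\begin{theorem}\label{thm:lpn}
Suppose that, under the uniform marginal, every calibrated $(\mF,\alpha)$-multiaccurate predictor has $\ell^\circ$-regret less than $n^{-3/2}/24$ against every $h\in\Lin(\mC,1)$. Then an $(\alpha,\sigma)$-weak learner for $\mF$ whose running time and hypothesis evaluation time are at most $T$ solves decisional LPN with constant advantage in time $\mathrm{poly}(n,T,1/\sigma)$.
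\end{theorem}

\begin{proof}
Let $S$ have even size $m\ge2$, and put $h(x)=\frac1m\sum_{i\in S}x_i$. Set $\tp=1/3$ where $h<0$ and $\tp=1/2$ where $h>0$. Break ties by the sign of the first coordinate in $S$. Let $p^*=\tp\pm\chi_S/3$, with the sign chosen below.

The map $x\mapsto-x$ swaps the two level sets and preserves $\chi_S$. So $\chi_S$ has mean zero on each level set, and $\tp$ is calibrated. Since $h(x)$ is optimal for $\tp(x)$,
\[
\Reg=-\E[(p^*-\tp)\,\partial\ell^\circ(h)]=\pm\tfrac1{12}\E[\chi_S\,|h|].
\]
For an even integer $u$ and uniform signs $x_1,x_2$, the expectation of $x_1x_2|u+x_1+x_2|$ is $1$ if $u=0$ and $0$ otherwise. Apply this to two coordinates of $S$, with $u$ the sum of the other $m-2$. Their parity is constant on the event $u=0$. Hence
\[
\big|\E[\chi_S\,|h|]\big|=\frac{\Pr[u=0]}{m}\ge\frac1{2m^{3/2}}.
\]
For one choice of sign, the regret is at least $n^{-3/2}/24$. So $\tp$ is not $(\mF,\alpha)$-multiaccurate, and some $f\in\mF$ has $\E[f\chi_S/3]>\alpha$.

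Noisy parity labels have conditional mean $\chi_S/3$. On them, the learner therefore finds a hypothesis of correlation at least $\sigma$ with probability at least $2/3$. On random labels, every hypothesis has correlation zero. We tell these cases apart with $O(1/\sigma^2)$ fresh examples. A random $S$ is nonempty and of even size with probability $1/2-2^{-n}$, so the advantage is constant.
\end{proof}

\begin{thebibliography}{CGK+26}
\small
\bibitem[BT15]{bt} M.~Bun and J.~Thaler. Dual lower bounds for approximate degree and Markov--Bernstein inequalities. \emph{Information and Computation}, 2015.
\bibitem[CGKR25]{cgkr} S.~Casacuberta, P.~Gopalan, V.~Kanade, and O.~Reingold. How global calibration strengthens multiaccuracy. arXiv:2504.15206.
\bibitem[CGK+26]{cgkrst} S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374.
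\bibitem[DF20]{df} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC 2020.
\bibitem[DFT+15]{dftww} D.~Dachman-Soled, V.~Feldman, L.-Y.~Tan, A.~Wan, and K.~Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA 2015.
\bibitem[DKR+21]{oi} C.~Dwork, M.~P.~Kim, O.~Reingold, G.~Rothblum, and G.~Yona. Outcome indistinguishability. STOC 2021.
\bibitem[DL93]{dl} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[GGKS23]{ggks} A.~Gollakota, P.~Gopalan, A.~Klivans, and K.~Stavropoulos. Agnostically learning single-index models using omnipredictors. arXiv:2306.10615.
\bibitem[GHK+23]{lossoi} P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold, and U.~Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS 2023. arXiv:2210.08649.
\bibitem[GKR+22]{omni} P.~Gopalan, A.~T.~Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. ITCS 2022.
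\bibitem[GOR+24]{gorss} P.~Gopalan, P.~Okoroafor, P.~Raghavendra, A.~Shetty, and M.~Singhal. Omnipredictors for regression and the approximate rank of convex functions. COLT 2024.
\bibitem[GT25]{gt} I.~Gibbs and R.~J.~Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769.
\bibitem[HKRR18]{hkrr} \'U.~H\'ebert-Johnson, M.~P.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
\bibitem[HTY24]{hty} L.~Hu, K.~Tian, and C.~Yang. Omnipredicting single-index models with multi-index models. arXiv:2411.13083.
\bibitem[KKMS08]{kkms} A.~T.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 2008.
\bibitem[KS10]{ks} A.~Klivans and A.~Sherstov. Lower bounds for agnostic learning via approximate rank. \emph{Computational Complexity}, 2010.
\bibitem[KW60]{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
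\bibitem[LNR26]{lnr} J.~Lu, G.~Noarov, and A.~Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305.
\bibitem[LS20]{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[MP69]{mp} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[OKK25]{okk} P.~Okoroafor, R.~Kleinberg, and M.~P.~Kim. Near-optimal algorithms for omniprediction. FOCS 2025.
\bibitem[She11]{sherstov} A.~Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 2011.
\bibitem[\v Spa08]{spalek} R.~\v Spalek. A dual polynomial for OR. arXiv:0803.4516.
\bibitem[Zha04]{zhang} T.~Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 2004.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

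For the exponential loss, $-\partial\ell(t)=2\sinh t$.

\paragraph{Upper bound.}
Let $\phi$ be the degree-$r$ Taylor polynomial of $2\sinh t$ at $0$, and define $\tau(t)$ by $2\sinh\tau(t)=\phi(t)$. Then $\tau$ is odd and nondecreasing, and $0\le\tau(t)\le t$ for $t\ge0$. For $0\le t\le r/5$,
\[
t-\tau(t)\le\sinh t-\sinh\tau(t)\le\sum_{j>r}\frac{t^j}{j!}\le2^{-r}e^{2t}\le e^{-r/5}.
\]
So $e^{-\tau(t)}\le e^{-t}+e^{-r/5}$ in this range. For $t\ge r/5$, monotonicity gives $e^{-\tau(t)}\le2e^{-r/5}$. Also $e^{\tau(t)}\le e^t$ for all $t\ge0$. By symmetry and Lemma~\ref{lem:dom}(2), all $y$ and $t$ satisfy
\[
\ell(y,t)+2e^{-r/5}\ge\ell(y,\tau(t))\ge g(\phi(t))-y\phi(t).
\]
Lemma~\ref{lem:dom}(1) gives $R_r\le2e^{-r/5}$.

\paragraph{Lower bound.}
Let $\phi$ attain $G(\phi)=R_r$. An action $t\in[0,r+1]$ is optimal for $v=e^t/(2\cosh t)$. For this $v$ and $|t'-t|\le1$,
\[
v(1-v)\ge\frac{e^{-2r-2}}4,\qquad\Delta(v,t')=\frac{\cosh(t'-t)-1}{\cosh t}\le(t'-t)^2.
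\]
Using $(t,t')$ and $(t',t)$ in \eqref{eq:G} gives $|\xi(t')-\xi(t)|\le4e^{2r+2}(R_r+(t'-t)^2)$. Dividing a unit interval into $q$ steps, we get
\[
|\xi(j+1)-\xi(j)|\le4e^{2r+2}(qR_r+1/q)\qquad\text{for }j=0,\dots,r.
\]
So the forward difference of $\xi$ of order $r+1$ at $0$ has absolute value at most $D(qR_r+1/q)$, where $D=2^{r+2}e^{2r+2}$. This difference annihilates $\phi$, so its absolute value equals
\[
\big|(e-1)^{r+1}-(e^{-1}-1)^{r+1}\big|\ge1.
\]
Taking $q=\lceil2D\rceil$ yields $R_r\ge1/(6D^2)=2^{-O(r)}$. \qed

\end{document}
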